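\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionES}{Assumption 3*}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\sums}{\sum_{t=1}^{\lfloor ns\rfloor}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{\P}{\longrightarrow}}

\begin{document}

\title{A Short Proof of the Functional Limit Theorem for\\
(Quantile, Expected Shortfall) Regressions in Time Series}
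\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the functional central limit theorem on which
\citet{HS25} base self-normalized inference in time series expected shortfall
regressions. The error caused by the first-step quantile regression is, up to a
negligible term, a subgradient of a random function that is convex in the
parameter and nondecreasing in the sample fraction. For such functions,
pointwise convergence implies uniform convergence of the subgradients. One mean
and one variance calculation therefore replace the maximal inequalities and the
argmin theory of the original proof. The argument also covers the quantile
regression, yields uniform linear expansions of both estimators, and needs fewer
moments of the covariates. We correct a sign in the original assumptions.
\end{abstract}

\section{Motivation}

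Expected shortfall (ES) regressions describe how the tail mean of an outcome
depends on covariates \citep{DB19,PZC19}. When the errors are serially
dependent, the asymptotic variance of the estimators is hard to estimate.
\citet{HS25} avoid estimating it by means of the self-normalization (SN) of
\citet{Sha10}. They fit a quantile regression (QR), apply least squares to the
observations above the fitted quantile, and repeat both steps on an expanding
window. Their main result, Theorem~2, is a functional central limit theorem
(FCLT) for the resulting process of ES estimates. It allows for heterogeneous
$\alpha$-mixing data.

The difficulty is that the first-step estimate enters the second step through an
indicator function. Its effect has to be linearized uniformly in both the window
and the parameter. The original proof, including the QR step, takes ten lemmas.
It adapts the argmin theorem of \citet{Kat09}, applies the Ottaviani-type
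inequality of \citet{Buc15} twice with a tuned block length, and uses a maximal
law of large numbers for mixingales. A separate bracketing argument gives
uniformity in the parameter.

Recent work on related problems uses similar tools. \citet{Hog26} follows the
same outline for CoVaR regressions. \citet{Cea26} treat the sequential QR score
process by empirical process theory and B\"ucher's inequality, and \citet{Dea26}
pass from ordinary to sequential empirical processes by an Ottaviani-type
inequality. These last two arguments assume strict stationarity. We know of no
other proof of the theorem of \citet{HS25}.

The main contribution of this paper is a proof that needs only two elementary
lemmas. It rests on two observations. First, the remainder in the identity of
\citet{Kni98} for the QR loss is a sum of \emph{nonnegative} convex terms. If it
is left uncentered, it is monotone in the window length, so that uniformity
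needs no probabilistic estimate. Second, the first-step effect in the ES normal
equations is essentially a subgradient of the same remainder, with each term
weighted by the gap between the conditional ES and the conditional quantile.
Since this gap is nonnegative, the weighting preserves monotonicity and
convexity. Hence the same two lemmas handle both estimation steps. From the
theory of mixing processes we use only Davydov's covariance inequality and the
classical FCLT for partial sums, applied at the true parameters. The original
proof uses both of these as well.

The individual devices are classical. The use of convexity to obtain uniformity
and to localize minimizers follows \citet{Pol91} and \citet{HP93}, whose
arguments \citet{Kat09} extends to argmin processes. Uniformity through
monotonicity is P\'olya's argument, familiar from the Glivenko--Cantelli
theorem. That subgradients converge along with convex functions is in
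\citet[Theorems~24.5 and~25.7]{Roc70}. For statistical uses of this idea, see
\citet{HW88}, \citet{BRW92} and \citet{Nie92}. Finally, the ES estimator is a
one-sided version of the trimmed least squares estimator, which \citet{RC80} and
\citet{Jur84} expand for independent errors on the full sample. What we add is
the reduction of the sequential two-step problem to a single weighted function
to which these devices apply.

Section~\ref{sec:QR} sets out the QR results and Section~\ref{sec:ES} the main
theorem. Section~\ref{sec:Conclusion} concludes, and the Appendix contains all
proofs. Assumptions, theorems and corollaries are numbered as in \citet{HS25}.

\section{Quantile Regressions}\label{sec:QR}

\subsection{The Linear Quantile Regression Model}

Fix $\tau\in(0,1)$. The scalar outcome $Y_t$ and the covariates $X_t\in\R^k$
satisfy
\begin{equation}\label{eq:QR}
 Y_t=X_t'\alpha_0+\varepsilon_t,\qquad Q_\tau(\varepsilon_t\mid X_t)=0,
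\end{equation}
where $Q_\tau(\,\cdot\mid X_t)$ is the conditional $\tau$-quantile. Write
$\E_t$ and $\P_t$ for expectation and probability given $X_t$ alone, and let
$F_t(x)=\P_t\{\varepsilon_t\le x\}$. With $\psi(u)=\tau-\1_{\{u\le0\}}$ and
$\rho(u)=u\psi(u)$, the expanding-window estimator is
\[
 \widehat\alpha(s)\in\argmin_{\alpha\in\R^k}\sums\rho(Y_t-X_t'\alpha),
 \qquad s\in(0,1].
\]
Minimizers need not be unique. Here and below, any measurable choice for each
value of $\lfloor ns\rfloor$ is allowed.

\subsection{Self-Normalized Inference in QR}

The following conditions are those of \citet{HS25}. The symbol $\|\cdot\|$
stands for the Euclidean norm of a vector and the spectral norm of a matrix.

\begin{assumption}[Conditional Density of QR Errors]\label{ass:dens}
There are constants $d,\overline f,L\in(0,\infty)$ such that, almost surely for
every $t$, $F_t$ has a density $f_t$ on $[-d,d]$ with $f_t(x)\le\overline f$ and
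$|f_t(x)-f_t(y)|\le L|x-y|$ for all $x,y\in[-d,d]$.
\end{assumption}

\begin{assumption}[Serial Dependence]\label{ass:mix}
For some $r>2$, the $\alpha$-mixing coefficients of $\{(\varepsilon_t,X_t')'\}$
are of size $-r/(r-2)$. That is, $\alpha(h)=O(h^{-\varphi})$ for some
$\varphi>r/(r-2)$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{ass:het}
With $r$ as above and positive definite matrices $J$ and $D$,
\begin{enumerate}[(i)]
\item $\sup_t\E\|X_t\|^{2r}<\infty$;
\item $\Var\big(n^{-1/2}\sum_{t=1}^n\psi(\varepsilon_t)X_t\big)\to J$;
\item $n^{-1}\sum_{t=1}^n\E[f_t(0)X_tX_t']\to D$.
\end{enumerate}
\end{assumption}

Since $F_t$ is continuous at zero, \eqref{eq:QR} gives $F_t(0)=\tau$, and so
$\E_t[\psi(\varepsilon_t)]=0$. Define
\[
 U_n(s)=\frac1{\sqrt n}\sums\psi(\varepsilon_t)X_t .
\]
Let $D_k[a,b]$ be the Skorohod space of $\R^k$-valued c\`adl\`ag functions on
$[a,b]$, and let $W_k$ be a standard Brownian motion in $\R^k$.

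\begin{thm}\label{thm:QR}
Suppose Assumptions~\ref{ass:dens}--\ref{ass:het} hold and let
$\epsilon\in(0,1)$. Then, uniformly in $s\in[\epsilon,1]$,
\begin{equation}\label{eq:QRexp}
 s\sqrt n\big[\widehat\alpha(s)-\alpha_0\big]=D^{-1}U_n(s)+o_\P(1).
\end{equation}
The left-hand side converges in distribution in $D_k[\epsilon,1]$ to
$\Omega^{1/2}W_k(s)$, where $\Omega=D^{-1}JD^{-1}$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:QR}.
\end{proof}

For an $(\ell\times k)$-matrix $A$ of rank $\ell$, the self-normalizer of
\citet{Sha10} is
\[
 S_n=\frac1{n^2}\sum_{j=\lfloor n\epsilon\rfloor+1}^n j^2
 A\big[\widehat\alpha(j/n)-\widehat\alpha(1)\big]
 \big[\widehat\alpha(j/n)-\widehat\alpha(1)\big]'A'.
\]

\begin{cor}\label{cor:QR}
In the setting of Theorem~\ref{thm:QR},
\[
 n\big[\widehat\alpha(1)-\alpha_0\big]'A'S_n^{-1}A
 \big[\widehat\alpha(1)-\alpha_0\big]\dto W_\ell(1)'V_\ell^{-1}W_\ell(1),
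\]
where
$V_\ell=\int_\epsilon^1[W_\ell(s)-sW_\ell(1)][W_\ell(s)-sW_\ell(1)]'\D s$.
\end{cor}

\begin{proof}
See Appendix~\ref{app:QR}.
\end{proof}

\section{Expected Shortfall Regressions}\label{sec:ES}

\subsection{The Linear ES Regression Model}

In addition to \eqref{eq:QR}, suppose that
\begin{equation}\label{eq:ES}
 Y_t=X_t'\beta_0+\xi_t,\qquad
 \ES_\tau(\xi_t\mid X_t):=\E_t\big[\xi_t\mid\xi_t\ge Q_\tau(\xi_t\mid X_t)\big]=0.
\end{equation}
The two-step estimator of $\beta_0$ is
\[
 \widehat\beta(s)\in\argmin_{\beta\in\R^k}\sums
 \1_{\{Y_t>X_t'\widehat\alpha(s)\}}(Y_t-X_t'\beta)^2 .
\]
The gap between the conditional ES and the conditional quantile of $Y_t$ is
\[
 g_t:=X_t'(\beta_0-\alpha_0)=\varepsilon_t-\xi_t .
\]
Because $Q_\tau(\xi_t\mid X_t)=-g_t$, the conditioning event in \eqref{eq:ES} is
$\{\varepsilon_t\ge0\}$. Under Assumption~\ref{ass:dens}, it coincides almost
surely with $\{\varepsilon_t>0\}$ and has conditional probability $1-\tau$.
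Hence, almost surely,
\begin{equation}\label{eq:gap}
 \E_t\big[\1_{\{\varepsilon_t>0\}}\xi_t\big]=0
 \qquad\text{and}\qquad
 g_t=\frac{\E_t[\max\{\varepsilon_t,0\}]}{1-\tau}\ge0 .
\end{equation}
The ES counterpart of $U_n$ is therefore the mean-zero process
\[
 U_{\ast n}(s)=\frac1{\sqrt n}\sums\1_{\{\varepsilon_t>0\}}\xi_tX_t .
\]

\subsection{Self-Normalized ES Inference}

\begin{assumptionES}[Heterogeneity]
In addition to Assumption~\ref{ass:het},
\begin{enumerate}[(i)]
\item $\sup_t\E\|\xi_tX_t\|^r<\infty$;
\item $\Var\begin{pmatrix}U_{\ast n}(1)\\U_n(1)\end{pmatrix}\to
 \overline\Omega=\begin{pmatrix}J_\ast&C'\\C&J\end{pmatrix}$,
 which is positive definite;
\item $n^{-1}\sum_{t=1}^n\E[X_tX_t']\to D_\ast$, which is positive definite;
\item $n^{-1}\sum_{t=1}^n\E[g_tf_t(0)X_tX_t']\to K$ for some matrix $K$.
\end{enumerate}
\end{assumptionES}

\citet{HS25} also require that $\sup_t\E\|X_t\|^{3r}<\infty$ and that $K$ be
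positive definite. We need neither condition.

Part (iv) also corrects a sign. The original has $\xi_t-\varepsilon_t=-g_t$ in
place of $g_t$. By \eqref{eq:gap}, that limit is negative semidefinite, so the
condition as printed can never hold. A matching minus sign is lost in the proof
of their Lemma~8. With $K$ defined as above, their variance formula is correct
as it stands, and this is the statement we prove. If one keeps the printed
definition instead, one must drop its definiteness and reverse the signs of the
two cross terms in $\Sigma_\ast$ below. The SN test is the same in either case.

\begin{thm}\label{thm:ES}
Suppose Assumptions~\ref{ass:dens}, \ref{ass:mix} and 3* hold and let
$\epsilon\in(0,1)$. Then, uniformly in $s\in[\epsilon,1]$,
\begin{equation}\label{eq:ESexp}
 s\sqrt n\big[\widehat\beta(s)-\beta_0\big]
 =\frac1{1-\tau}D_\ast^{-1}\big[U_{\ast n}(s)+KD^{-1}U_n(s)\big]+o_\P(1).
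\end{equation}
Moreover,
\[
 s\sqrt n\big[\widehat\beta(s)-\beta_0\big]\dto\Omega_\ast^{1/2}W_k(s)
 \qquad\text{in }D_k[\epsilon,1],
\]
where $\Omega_\ast=(1-\tau)^{-2}D_\ast^{-1}\Sigma_\ast D_\ast^{-1}$, and
$\Sigma_\ast=J_\ast+KD^{-1}C+(KD^{-1}C)'+K\Omega K$ is positive definite.
\end{thm}

\begin{proof}
See Appendix~\ref{app:ES}.
\end{proof}

The simplest case offers a check on the sign of $K$.

\begin{example}
If $X_t=1$, then $D_\ast=1$ and $KD^{-1}=\beta_0-\alpha_0=:g$. The summands on
the right of \eqref{eq:ESexp} are $n^{-1/2}$ times
\[
 \frac{\1_{\{\varepsilon_t>0\}}(\varepsilon_t-g)+g\psi(\varepsilon_t)}{1-\tau}
 =\alpha_0+\frac{\max\{Y_t-\alpha_0,0\}}{1-\tau}-\beta_0 .
\]
This is the usual influence function of the empirical ES.
\end{example}

\begin{cor}\label{cor:ES}
In the setting of Theorem~\ref{thm:ES}, Corollary~\ref{cor:QR} remains true when
$\widehat\alpha(\cdot)$ and $\alpha_0$ are replaced by $\widehat\beta(\cdot)$
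and $\beta_0$, both in the statistic and in $S_n$.
\end{cor}

\begin{proof}
Repeat the proof of Corollary~\ref{cor:QR} with $\Omega_\ast$ in place of
$\Omega$.
\end{proof}

\section{Conclusion}\label{sec:Conclusion}

Given the FCLT for the scores at the true parameters, the limit theory behind
self-normalized (quantile, ES) inference follows from pointwise first and second
moments. Monotonicity gives uniformity in the window, and convexity gives
uniformity in the parameter. Convexity also linearizes the discontinuous
first-step effect. It does so because the ES never lies below the quantile.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

Limits are taken as $n\to\infty$. The letter $c$ denotes a finite constant that
may differ between occurrences but never depends on $n$ or $t$. We write
$\|Z\|_p=(\E\|Z\|^p)^{1/p}$. A vector $z$ is a \emph{subgradient} of a function
$R$ at $v$ if $R(u)\ge R(v)+z'(u-v)$ for all $u$. We discard the null set on
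which Assumption~\ref{ass:dens} or \eqref{eq:gap} fails for some $t$.

\section{Proofs of Theorem~\ref{thm:QR} and Corollary~\ref{cor:QR}}
\label{app:QR}

We quote two classical results. In both, Assumption~\ref{ass:mix} holds and
$Z_t$ is a measurable function of $(\varepsilon_t,X_t)$.

The first is the mixing FCLT; see \citet{Her84} and, for vectors,
\citet[Corollary~29.19]{Dav94}. If the $Z_t\in\R^m$ have mean zero,
$\sup_t\|Z_t\|_r<\infty$, and $\Var(n^{-1/2}\sum_{t=1}^nZ_t)$ tends to a
positive definite matrix $\Sigma$, then
\begin{equation}\label{eq:FCLT}
 \frac1{\sqrt n}\sums Z_t\dto\Sigma^{1/2}W_m(s)\qquad\text{in }D_m[0,1].
\end{equation}

The second is the inequality of \citet{Dav68}. For scalar $Z_t$ and $p>2$, it
states that
$|\Cov(Z_t,Z_{t+h})|\le12\,\alpha(h)^{1-2/p}\|Z_t\|_p\|Z_{t+h}\|_p$.
Since $\varphi(1-2/r)>1$, we can fix $p\in(2,r)$ with $\varphi(1-2/p)>1$. Then
$\sum_h\alpha(h)^{1-2/p}<\infty$, and summing the covariances gives
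\begin{equation}\label{eq:var}
 \Var\bigg(\sums Z_t\bigg)\le cn\max_{t\le n}\|Z_t\|_p^2,\qquad s\in[0,1].
\end{equation}
Here the $Z_t$ may also depend on $n$.

Both theorems follow from the next two lemmas. The first supplies the uniformity
and makes no assumption on dependence.

\begin{lem}\label{lem:shape}
Let $R_n\colon[0,1]\times\R^k\to[0,\infty)$ be random functions that are
nondecreasing and right-continuous in $s$ and convex in $v$. Suppose that
$R_n(s,v)\pto\frac s2v'Hv$ for each fixed $(s,v)$, where $H$ is a nonrandom
symmetric matrix.
\begin{enumerate}[(i)]
\item For every $M>0$,
\[
 \eta_n(M):=\sup_{s\in[0,1]}\sup_{\|v\|\le M}
 \Big|R_n(s,v)-\frac s2v'Hv\Big|=o_\P(1).
\]
\item Let $v_n$ and $z_n$ be random elements of $D_k[\epsilon,1]$ such that
$z_n(s)$ is a subgradient of $R_n(s,\cdot)$ at $v_n(s)$ for every $s$. If
$\sup_s\|v_n(s)\|=O_\P(1)$, then $\sup_s\|z_n(s)-sHv_n(s)\|=o_\P(1)$.
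\end{enumerate}
\end{lem}

\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

The second lemma provides the functions to which the first is applied. Let
\[
 \delta_t(x)=\1_{\{\varepsilon_t\le x\}}-\1_{\{\varepsilon_t\le0\}} .
\]
This function is nondecreasing, vanishes at zero and satisfies
$|\delta_t(x)|\le\1_{\{|\varepsilon_t|\le|x|\}}$.

\begin{lem}\label{lem:point}
Suppose Assumptions~\ref{ass:dens}, \ref{ass:mix} and \ref{ass:het}~(i) hold.
Let $w_t$ be $X_t$-measurable weights with $0\le w_t\le c(1+\|X_t\|)$ and
$n^{-1}\sum_{t=1}^n\E[w_tf_t(0)X_tX_t']\to H$. Then
\begin{equation}\label{eq:R}
 R_n(s,v)=\sums w_t\int_0^{X_t'v/\sqrt n}\delta_t(x)\D x
\end{equation}
satisfies the hypotheses of Lemma~\ref{lem:shape} with this $H$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:QR}]
Suprema over $s$ refer to $[\epsilon,1]$. By \eqref{eq:FCLT} we have
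$U_n\dto J^{1/2}W_k$, and in particular $\sup_s\|U_n(s)\|=O_\P(1)$. Let $R_n$ be
as in \eqref{eq:R} with $w_t=1$, so that $H=D$. The Lipschitz function
$x\mapsto\rho(\varepsilon_t-x)$ has derivative $\delta_t(x)-\psi(\varepsilon_t)$
for $x\ne\varepsilon_t$. Integrating and summing gives Knight's identity
\[
 \sums\big[\rho(\varepsilon_t-X_t'v/\sqrt n)-\rho(\varepsilon_t)\big]
 =R_n(s,v)-v'U_n(s).
\]
This convex function of $v$ is minimized at
$\widehat v(s):=\sqrt n[\widehat\alpha(s)-\alpha_0]$. Equivalently, $U_n(s)$ is
a subgradient of $R_n(s,\cdot)$ at $\widehat v(s)$.

To apply Lemma~\ref{lem:shape}~(ii), we need to bound $\widehat v$. Suppose that
$\|\widehat v(s)\|>M$ for some $s\in[\epsilon,1]$, and put
$v=M\widehat v(s)/\|\widehat v(s)\|$. The displayed function is zero at the
origin and nonpositive at $\widehat v(s)$. By convexity, it is nonpositive at
$v$. With $\lambda>0$ the smallest eigenvalue of $D$, it follows that
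\[
 \tfrac12\epsilon\lambda M^2-\eta_n(M)\le R_n(s,v)\le M\|U_n(s)\| .
\]
By Lemma~\ref{lem:shape}~(i), we obtain for each fixed $M$ that
\[
 \P\Big\{\sup_s\|\widehat v(s)\|>M\Big\}
 \le\P\Big\{\sup_s\|U_n(s)\|\ge\tfrac14\epsilon\lambda M\Big\}+o(1).
\]
Thus $\sup_s\|\widehat v(s)\|=O_\P(1)$, and Lemma~\ref{lem:shape}~(ii) gives
$\sup_s\|U_n(s)-sD\widehat v(s)\|=o_\P(1)$. This is \eqref{eq:QRexp}. The weak
limit follows from that of $U_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:QR}]
By Theorem~\ref{thm:QR}, $T_n(s):=s\sqrt nA[\widehat\alpha(s)-\alpha_0]$
converges in distribution to $\Gamma W_\ell(s)$, where
$\Gamma=(A\Omega A')^{1/2}$ is invertible. The statistic equals
$T_n(1)'S_n^{-1}T_n(1)$, and
\[
 S_n=\frac1n\sum_{j=\lfloor n\epsilon\rfloor+1}^n
 \big[T_n(j/n)-(j/n)T_n(1)\big]\big[T_n(j/n)-(j/n)T_n(1)\big]' .
\]
As the limit of $T_n$ has continuous paths, this Riemann sum differs from the
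corresponding integral over $[\epsilon,1]$ by $o_\P(1)$. Hence
$(T_n(1),S_n)\dto(\Gamma W_\ell(1),\Gamma V_\ell\Gamma')$. The values of
$W_\ell(s)-sW_\ell(1)$ at $\ell$ distinct points of $(\epsilon,1)$ have a joint
density, so they almost surely span $\R^\ell$. By path continuity, $V_\ell$ is
then positive definite. The continuous mapping theorem applies, and $\Gamma$
cancels.
\end{proof}

\section{Proof of Theorem~\ref{thm:ES}}\label{app:ES}

\begin{proof}[Proof of Theorem~\ref{thm:ES}]
All $o_\P$ and $O_\P$ terms are uniform in $s\in[\epsilon,1]$. Keep
$\widehat v(s)$ from the proof of Theorem~\ref{thm:QR}, and put
\[
 \widehat u(s)=\sqrt n\big[\widehat\beta(s)-\beta_0\big],\qquad
 \widehat\delta_t(s)=\delta_t\big(X_t'\widehat v(s)/\sqrt n\big).
\]
We have
$\1_{\{Y_t>X_t'\widehat\alpha(s)\}}=\1_{\{\varepsilon_t>0\}}-\widehat\delta_t(s)$.
The normal equations for $\widehat\beta(s)$ are therefore
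\[
 \frac1{\sqrt n}\sums\big[\1_{\{\varepsilon_t>0\}}-\widehat\delta_t(s)\big]
 X_t\big[\xi_t-X_t'\widehat u(s)/\sqrt n\big]=0 .
\]
Using $\xi_t=\varepsilon_t-g_t$, we rewrite them as
\begin{equation}\label{eq:normal}
 \big[G_n(s)-E_n(s)\big]\widehat u(s)=U_{\ast n}(s)+z_n(s)-e_n(s),
\end{equation}
where
\begin{align*}
 G_n(s)&=\frac1n\sums\1_{\{\varepsilon_t>0\}}X_tX_t', &
 E_n(s)&=\frac1n\sums\widehat\delta_t(s)X_tX_t',\\
 z_n(s)&=\frac1{\sqrt n}\sums g_t\widehat\delta_t(s)X_t, &
 e_n(s)&=\frac1{\sqrt n}\sums\varepsilon_t\widehat\delta_t(s)X_t .
\end{align*}

\emph{The first-step effect $z_n$.}
By \eqref{eq:gap}, $0\le g_t\le\|\beta_0-\alpha_0\|\,\|X_t\|$. So
Lemma~\ref{lem:point} applies with $w_t=g_t$ and $H=K$. As $\delta_t$ is
nondecreasing, $\int_a^b\delta_t(x)\D x\ge\delta_t(a)(b-a)$ for all real $a$ and
$b$. Take $a=X_t'\widehat v(s)/\sqrt n$ and $b=X_t'v/\sqrt n$, multiply by $g_t$
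and sum over $t\le\lfloor ns\rfloor$. This shows that $z_n(s)$ is a subgradient
of \eqref{eq:R} at $\widehat v(s)$. Lemma~\ref{lem:shape}~(ii) and
\eqref{eq:QRexp} now give
\[
 z_n(s)=sK\widehat v(s)+o_\P(1)=KD^{-1}U_n(s)+o_\P(1).
\]

\emph{The matrix $G_n$.}
The function $\frac12v'G_n(s)v$ is nonnegative, nondecreasing and
right-continuous in $s$, and convex in $v$ with gradient $G_n(s)v$. For fixed
$(s,v)$, its mean tends to $\frac s2(1-\tau)v'D_\ast v$, because
$\P_t\{\varepsilon_t>0\}=1-\tau$. Its variance is $O(1/n)$ by \eqref{eq:var} and
Assumption~\ref{ass:het}~(i). Applying Lemma~\ref{lem:shape}~(ii) with $v_n$
equal to each coordinate vector yields
\[
 G_n(s)=s(1-\tau)D_\ast+o_\P(1).
\]

\emph{The remainders $E_n$ and $e_n$.}
For every $x\ge0$,
\begin{equation}\label{eq:small}
 \P_t\{|\varepsilon_t|\le x\}\le\max\{2\overline f,1/d\}\,x .
\end{equation}
This follows from Assumption~\ref{ass:dens} if $x\le d$ and is trivial
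otherwise. On the event $\{\sup_s\|\widehat v(s)\|\le M\}$, we have
$\widehat\delta_t(s)=0$ unless $|\varepsilon_t|\le M\|X_t\|/\sqrt n$. On this
event, therefore,
\[
 \sup_s\big(\|E_n(s)\|+\|e_n(s)\|\big)
 \le\frac{1+M}n\sum_{t=1}^n\|X_t\|^2
 \1_{\{|\varepsilon_t|\le M\|X_t\|/\sqrt n\}} .
\]
By \eqref{eq:small} and $\sup_t\E\|X_t\|^3<\infty$, the right-hand side has mean
$O(n^{-1/2})$ for each $M$. Since $\widehat v(s)=O_\P(1)$, both remainders are
$o_\P(1)$.

\emph{The limit.}
Inserting these results into \eqref{eq:normal} gives
\[
 \big[s(1-\tau)D_\ast+o_\P(1)\big]\widehat u(s)
 =\Lambda\begin{pmatrix}U_{\ast n}(s)\\U_n(s)\end{pmatrix}+o_\P(1),
 \qquad \Lambda:=\begin{pmatrix}I&KD^{-1}\end{pmatrix}.
\]
The summands of the stacked process are functions of $(\varepsilon_t,X_t)$,
because $\xi_t=\varepsilon_t-g_t$. They have mean zero and bounded $r$-th
moments. By \eqref{eq:FCLT}, the stacked process converges in distribution to
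$\overline\Omega^{1/2}W_{2k}$, so the right-hand side is $O_\P(1)$. The
eigenvalues of $s(1-\tau)D_\ast$ are bounded away from zero on $[\epsilon,1]$.
Hence $\widehat u(s)=O_\P(1)$, and \eqref{eq:ESexp} follows.

Finally, $\Lambda\overline\Omega^{1/2}W_{2k}$ is a Brownian motion. As $K$ and
$D$ are symmetric, its covariance matrix is
\[
 \Lambda\overline\Omega\Lambda'
 =J_\ast+KD^{-1}C+(KD^{-1}C)'+K\Omega K=\Sigma_\ast .
\]
This matrix is positive definite, since $\overline\Omega$ is and $\Lambda$ has
rank $k$. Premultiplying by $(1-\tau)^{-1}D_\ast^{-1}$ gives the stated limit.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:shape}--\ref{lem:point}}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
(i) Let $B_n$ be the maximum of $R_n(1,\cdot)$ over the vertices of the cube
$[-M-1,M+1]^k$. Pointwise convergence gives $B_n=O_\P(1)$. By monotonicity and
convexity, $0\le R_n(s,\cdot)\le B_n$ on the whole cube for every $s$. For
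$u\ne v$ in the ball $\{\|v\|\le M\}$, convexity along the line through these
points gives
\[
 \frac{R_n(s,v)-R_n(s,u)}{\|v-u\|}
 \le R_n\Big(s,v+\frac{v-u}{\|v-u\|}\Big)-R_n(s,v)\le B_n .
\]
So every $R_n(s,\cdot)$ is $B_n$-Lipschitz on the ball.

Fix an integer $m\ge1$ and a finite $(1/m)$-net $N$ of the ball. Given $(s,v)$,
choose $j\in\{1,\dots,m\}$ with $(j-1)/m\le s\le j/m$ and $u\in N$ with
$\|u-v\|\le1/m$. Then
\[
 R_n\big((j-1)/m,u\big)-B_n/m\le R_n(s,v)\le R_n(j/m,u)+B_n/m .
\]
The limit $\frac s2v'Hv$ is Lipschitz in $(s,v)$ on bounded sets. Hence, with
$c$ depending only on $M$ and $H$,
\[
 \eta_n(M)\le\max_{0\le j\le m}\max_{u\in N}
 \Big|R_n(j/m,u)-\frac j{2m}u'Hu\Big|+\frac{B_n+c}m .
\]
The maximum has finitely many terms and is $o_\P(1)$. Let $n\to\infty$ and then
$m\to\infty$.

(ii) Suppose $\|v\|\le M$ and $z$ is a subgradient of $R_n(s,\cdot)$ at $v$. For
every unit vector $a$ and every $h\in(0,1]$,
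\[
 h\,a'z\le R_n(s,v+ha)-R_n(s,v)
 \le hs\,a'Hv+\tfrac12h^2\|H\|+2\eta_n(M+1).
\]
Subtract $hs\,a'Hv$, divide by $h$ and maximize over $a$. On the event
$\{\sup_s\|v_n(s)\|\le M\}$, this gives
\[
 \sup_s\|z_n(s)-sHv_n(s)\|\le\tfrac12h\|H\|+2\eta_n(M+1)/h .
\]
The claim follows from (i) on letting $n\to\infty$, then $h\downarrow0$, and
then $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
Since $\delta_t$ is nondecreasing and $\delta_t(0)=0$, the map
$a\mapsto\int_0^a\delta_t(x)\D x$ is convex and nonnegative on $\R$. As
$w_t\ge0$, the function $R_n$ is nonnegative, convex in $v$, and a nondecreasing
right-continuous step function of $s$. It remains to prove pointwise
convergence. Fix $(s,v)$, allow $c$ to depend on $v$, and write
\[
 a_t=X_t'v/\sqrt n,\qquad Z_t=w_t\int_0^{a_t}\delta_t(x)\D x .
\]

For the mean, note that $\E_t[\delta_t(x)]=F_t(x)-F_t(0)$ and
\[
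 |F_t(x)-F_t(0)-f_t(0)x|\le cx^2\qquad\text{for all }x\in\R .
\]
Indeed, the left-hand side is at most $Lx^2/2$ if $|x|\le d$, and at most
$1+\overline f|x|\le(d^{-2}+\overline f/d)x^2$ otherwise. By Fubini's theorem,
$|\E_t[Z_t]-\frac12w_tf_t(0)a_t^2|\le cw_t|a_t|^3$. Moreover,
$\sup_t\E[w_t\|X_t\|^3]<\infty$ because $2r>4$. Therefore
\[
 \E[R_n(s,v)]=\frac12v'\bigg(\frac1n\sums\E[w_tf_t(0)X_tX_t']\bigg)v
 +O(n^{-1/2})\longrightarrow\frac s2v'Hv .
\]

For the variance, we use $0\le Z_t\le w_t|a_t|\1_{\{|\varepsilon_t|\le|a_t|\}}$.
Assumption~\ref{ass:het}~(i) gives $\sup_t\|w_tX_t\|_r<\infty$. The bound
\eqref{eq:small}, which relies only on Assumption~\ref{ass:dens}, gives
$\P\{|\varepsilon_t|\le|a_t|\}\le cn^{-1/2}$. By \eqref{eq:var}, H\"older's
inequality and $p<r$,
\[
 \Var\big(R_n(s,v)\big)\le cn\max_{t\le n}\|Z_t\|_p^2
 \le c\max_{t\le n}\|w_tX_t\|_r^2\,
 \P\{|\varepsilon_t|\le|a_t|\}^{2/p-2/r}\longrightarrow0 .
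\]
Chebyshev's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bai et~al.(1992)]{BRW92}
Bai, Z.~D., Rao, C.~R. and Wu, Y. (1992).
M-estimation of multivariate linear regression parameters under a convex
discrepancy function. \emph{Statistica Sinica}, 2, 237--254.

\bibitem[B\"ucher(2015)]{Buc15}
B\"ucher, A. (2015).
A note on weak convergence of the sequential multivariate empirical process
under strong mixing. \emph{Journal of Theoretical Probability}, 28, 1028--1037.

\bibitem[Chen et~al.(2026)]{Cea26}
Chen, K., Galvao, A.~F., Rho, S., Vogelsang, T.~J. and Yoon, J. (2026).
Fixed-smoothing uniform inference for quantile regression. arXiv:2609.05883.

\bibitem[Davidson(1994)]{Dav94}
Davidson, J. (1994).
\emph{Stochastic Limit Theory}. Oxford University Press.

\bibitem[Davydov(1968)]{Dav68}
Davydov, Yu.~A. (1968).
Convergence of distributions generated by stationary stochastic processes.
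\emph{Theory of Probability and Its Applications}, 13, 691--696.

\bibitem[Dedecker et~al.(2026)]{Dea26}
Dedecker, J., Kroll, M., Merlev\`ede, F. and Wendler, M. (2026).
The empirical process of strongly mixing data. arXiv:2612.26461.

\bibitem[Dimitriadis and Bayer(2019)]{DB19}
Dimitriadis, T. and Bayer, S. (2019).
A joint quantile and expected shortfall regression framework.
\emph{Electronic Journal of Statistics}, 13, 1823--1871.

\bibitem[Heiler and Willers(1988)]{HW88}
Heiler, S. and Willers, R. (1988).
Asymptotic normality of R-estimates in the linear model.
\emph{Statistics}, 19, 173--184.

\bibitem[Herrndorf(1984)]{Her84}
Herrndorf, N. (1984).
A functional central limit theorem for weakly dependent sequences of random
variables. \emph{The Annals of Probability}, 12, 141--153.

\bibitem[Hjort and Pollard(1993)]{HP93}
Hjort, N.~L. and Pollard, D. (1993).
Asymptotics for minimisers of convex processes.
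Research report, University of Oslo and Yale University.

\bibitem[Hoga(2026)]{Hog26}
Hoga, Y. (2026).
Persistence-robust break detection in predictive CoVaR regressions.
arXiv:2410.05861, version of March 2026.

\bibitem[Hoga and Schulz(2025)]{HS25}
Hoga, Y. and Schulz, C. (2025).
Self-normalized inference in (quantile, expected shortfall) regressions for time
series. arXiv:2502.10065.

\bibitem[Jure\v{c}kov\'a(1984)]{Jur84}
Jure\v{c}kov\'a, J. (1984).
Regression quantiles and trimmed least squares estimator under a general design.
\emph{Kybernetika}, 20, 345--357.

\bibitem[Kato(2009)]{Kat09}
Kato, K. (2009).
Asymptotics for argmin processes: Convexity arguments.
\emph{Journal of Multivariate Analysis}, 100, 1816--1829.

\bibitem[Knight(1998)]{Kni98}
Knight, K. (1998).
Limiting distributions for $L_1$ regression estimators under general conditions.
\emph{The Annals of Statistics}, 26, 755--770.

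\bibitem[Niemiro(1992)]{Nie92}
Niemiro, W. (1992).
Asymptotics for M-estimators defined by convex minimization.
\emph{The Annals of Statistics}, 20, 1514--1533.

\bibitem[Patton et~al.(2019)]{PZC19}
Patton, A.~J., Ziegel, J.~F. and Chen, R. (2019).
Dynamic semiparametric models for expected shortfall (and Value-at-Risk).
\emph{Journal of Econometrics}, 211, 388--413.

\bibitem[Pollard(1991)]{Pol91}
Pollard, D. (1991).
Asymptotics for least absolute deviation regression estimators.
\emph{Econometric Theory}, 7, 186--199.

\bibitem[Rockafellar(1970)]{Roc70}
Rockafellar, R.~T. (1970).
\emph{Convex Analysis}. Princeton University Press.

\bibitem[Ruppert and Carroll(1980)]{RC80}
Ruppert, D. and Carroll, R.~J. (1980).
Trimmed least squares estimation in the linear model.
\emph{Journal of the American Statistical Association}, 75, 828--838.

\bibitem[Shao(2010)]{Sha10}
Shao, X. (2010).
A self-normalized approach to confidence interval construction in time series.
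\emph{Journal of the Royal Statistical Society, Series B}, 72, 343--366.

\end{thebibliography}

\end{document}
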